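# How Localized Can a Wavelet With Stable Variance Be?

Claude

*Autonomous unpublished manuscript*

The normalized variance of a linear wavelet curve estimator at a point $t$ is asymptotically proportional to $w^2(2^mt)$, where $m$ is the resolution level and $w^2$ is the periodized square of the scaling function. Unless $w^2$ is constant, this sequence diverges for almost every $t$. We show that the instability can be removed, and we find the critical tail exponent for removing it. For every $0<\beta<1$ there is a smooth real orthonormal scaling function with tails $O(e^{-|x|^\beta})$ that reproduces all polynomials and has $w^2\equiv1$. For $\beta>1$, no continuous orthonormal scaling function with such tails reproduces linear functions and has $w^2\equiv1$. The impossibility extends to tails $O(\lambda^{-|x|})$ with $\lambda>16$, and to arbitrary exponential tails when the filter is rational. The remaining exponential cases are left open. The proof shows that constant variance forces the refinement operators to have the Lyapunov exponents of all the monomials. We also construct, for large $N$, orthonormal wavelets with $N$ vanishing moments and support of length $O(N)$ whose instability is exponentially small in $N$.

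KEY WORDS: Asymptotic normality; Lyapunov exponents; Multiresolution analysis; Nonparametric regression; Recursive filters; Self-affine sets.

## 1. INTRODUCTION

Consider the fixed design regression model
$$Y_i=r(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with iid errors of mean zero and variance $\sigma^2>0$. Antoniadis, Grégoire, and McKeague (1994) studied the estimator
$$\hat r(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(t,s)\,ds,$$
where the intervals $A_i\ni t_i$ partition $[0,1]$ and $E_m$ is the projection kernel of a scaling function $\varphi$. They found that the leading term of its variance contains the factor $w^2(2^mt)$, where
$$w^2(x)=\sum_{k\in\mathbb Z}\varphi^2(x-k).\tag{1}$$
For the Daubechies wavelets that they examined, $w^2$ varies by a factor of between about $5/3$ and $3$. Their central limit theorem therefore had to be stated for an estimator rounded to dyadic points. They called the instability fundamental and attributed it to the lack of translation invariance.

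The oscillation was studied further by Hall and Patil (1995). The maximum of $w^2$ determines the width of the confidence bands of Giné and Nickl (2010). It has been analyzed for splines by Giné, Güntürk, and Madych (2011) and computed for Daubechies wavelets by Bull (2013). There are two familiar remedies. Averaging over shifts of the grid (Coifman and Donoho 1995) gives up the orthogonal projection. Using a translation invariant multiresolution analysis, such as Shannon's, gives up integrability of $\varphi$ (see Madych 1992).

We ask whether a well-localized orthonormal wavelet can have constant $w^2$. The answer depends on its tails.

1. Constant variance is possible with tails as light as $\exp(-|x|/\log^2|x|)$. Thus lack of translation invariance does not by itself cause instability.
2. For continuous scaling functions that reproduce linear functions, constant variance is impossible with tails $O(\lambda^{-|x|})$, $\lambda>16$. It is impossible at every exponential rate if the filter is rational, that is, computable by finite recursions.
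3. With compact support, the oscillation can be made exponentially small in the length of the support.

The second statement is the main result. Constant variance means that the self-affine curve $x\mapsto(\varphi(x+k))_{k\in\mathbb Z}$ lies on a sphere. In finite dimensions, Feng and Käenmäki (2018) proved that no compact algebraic surface contains a nontrivial self-affine set. This is the closest earlier result that we know, and it bears on compactly supported wavelets. The first statement shows that its analog in Hilbert space is false. We prove a quantitative substitute: a self-affine curve can lie on a sphere only if the singular values of its defining maps do not decay too quickly.

Section 2 fixes notation. The results on wavelets are stated in Section 3, and their consequences for curve estimation in Section 4. Section 5 contains a discussion. Proofs are given in Section 6, except for the geometric theorem, which is in the Appendix.

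## 2. SOME BACKGROUND ON WAVELETS

General references are Meyer (1990) and Daubechies (1992). By an *orthonormal scaling function* we mean a real continuous function $\varphi(x)=O((1+|x|)^{-2})$ that has integral 1, has orthonormal integer translates, and satisfies
$$\varphi(x)=\sum_kc_k\varphi(2x-k).\tag{2}$$
The *symbol* of the filter is $c(z)=\sum_kc_kz^k$. The projection kernel at level $m$ is
$$E_m(t,s)=2^m\sum_k\varphi(2^mt-k)\varphi(2^ms-k),$$
and $\int E_0^2(x,y)\,dy=w^2(x)$.

We say that $\varphi$ *reproduces* a polynomial if that polynomial equals $\sum_ka_k\varphi(x-k)$ for a sequence $(a_k)$ of polynomial growth. Scaling functions that are regular of order $q\ge1$, as assumed in the limit theorems of Antoniadis et al. (1994), reproduce linear functions.

Write $\hat\varphi(\xi)=\int e^{-i\xi x}\varphi(x)\,dx$. The Fourier coefficients of the periodic function $w^2$ are
$$g_l=\frac1{2\pi}\int_{\mathbb R}\hat\varphi(\xi)\hat\varphi(2\pi l-\xi)\,d\xi,\qquad l\in\mathbb Z,\tag{3}$$
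and $g_0=1$.

**Definition 2.1.** An orthonormal scaling function is *stable* if $w^2\equiv1$.

Because $w^2$ has mean 1, the stable scaling functions are exactly those for which $\max w^2$ takes its least possible value.

## 3. STABLE AND UNSTABLE WAVELETS

### 3.1 Wavelets With Constant Variance

**Theorem 3.1.** *Let $W$ be increasing and concave on $[0,\infty)$, with $W(0)=0$ and*
$$\int_1^\infty W(x)x^{-2}\,dx<\infty.\tag{4}$$
*There is a stable orthonormal scaling function $\varphi$ in the Schwartz class that reproduces all polynomials and satisfies $|\varphi(x)|\le Ce^{-W(|x|)}$.*

Examples are $W(x)=x^\beta$ with $0<\beta<1$, and $W(x)=x/\log^2(e^3+x)$.

The function is explicit. Let $b$ be a smooth even probability density supported in $[-\pi/3,\pi/3]$, and put
$$\Theta=1_{[-\pi,\pi]}*b,\qquad a=\sin(\pi\Theta/2).$$
Let $p$ be the probability density proportional to $a(\pi+u)a(\pi-u)$, and put $F=1_{[-\pi,\pi]}*p$. We take
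$$\hat\varphi(\xi)=a(\xi)\exp\{i\,j_0\operatorname{sgn}(\xi)\sin^2(\pi F(\xi))\},\tag{5}$$
where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.

The amplitude $a$ is Meyer's, and Dziubański and Hernández (1998) showed that such amplitudes allow subexponential tails. Stability comes from the phase. The device of building a phase from a distribution function also appears in Harriman's (1981) construction of orthonormal functions with a prescribed modulus.

### 3.2 Light Tails Force Instability

The negative result does not need orthogonality, and it allows several generators.

**Theorem 3.2.** *Let $\varphi:\mathbb R\to\mathbb R^d$ be continuous and exponentially decaying, and let it satisfy (2) with exponentially decaying real $d\times d$ matrices $c_k$. Assume the following:*

1. *The functions $1$ and $x$ are combinations, with coefficients of polynomial growth, of integer translates of the components of $\varphi$.*
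2. *The symbol extends meromorphically to an annulus $R^{-1}<|z|<R$ with $R>4^d$.*

*Put $\Phi(x)=(\varphi(x+k))_{k\in\mathbb Z}$. Let $G$ be a bounded injective operator on $\ell^2(\mathbb Z,\mathbb R^d)$ that commutes with the shift. Then $x\mapsto\|G\Phi(x)\|^2$ does not belong to $C^\infty(\mathbb R)$. In particular, it is not constant.*

For $d=1$ and $G$ the identity, this function is $w^2$. For a biorthogonal kernel $\sum_k\varphi(x-k)\tilde\varphi(y-k)$, the variance function is obtained by taking $G$ to be the square root of the Gram matrix of the translates of $\tilde\varphi$.

**Corollary 3.3.** *An orthonormal scaling function that reproduces linear functions is not stable in either of the following cases:*

a. *$\varphi(x)=O(\lambda^{-|x|})$ for some $\lambda>16$.*

b. *$\varphi$ decays exponentially and its symbol is a rational function.*

*Consequently, stable scaling functions that reproduce linear functions and have tails $O(e^{-|x|^\beta})$ exist for every $0<\beta<1$ and for no $\beta>1$.*

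Case (b) concerns the wavelets generated by recursive filter banks (Herley and Vetterli 1993).

### 3.3 Nearly Stable Wavelets With Compact Support

Raising the order of a Daubechies wavelet appears to reduce the instability only slowly. Bull (2013) found that $\max w^2$ is about 1.25 with 6 vanishing moments and 1.14 with 20. A modification of the filter gives exponential convergence.

**Theorem 3.4.** *There are constants $c,C>0$ such that, for all sufficiently large $N$, some orthonormal scaling function is supported in $[-CN,CN]$, has at least $cN$ continuous derivatives, reproduces polynomials of degree less than $N$, and satisfies*
$$\sup_x|w^2(x)-1|\le e^{-cN}.$$

## 4. CURVE ESTIMATION

Let $A_i=[s_{i-1},s_i)$. We assume that
$$\max_i|n(s_i-s_{i-1})-\kappa(s_i)|\to0$$
for a positive continuous function $\kappa$ on $[0,1]$. We also assume that $m=m(n)\to\infty$ and $2^m/n\to0$. Put
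$$Z_n(t)=\sqrt{n2^{-m}}\,\{\hat r(t)-\mathbb E\hat r(t)\}.$$

**Theorem 4.1.** *For every orthonormal scaling function and every $0<t<1$, the ratio $Z_n(t)/w(2^mt)$ converges in law to $N(0,\sigma^2\kappa(t))$. Hence:*

a. *If $\varphi$ is stable, then $Z_n(t)$ has this limit at every $t\in(0,1)$.*

b. *If $\varphi$ is not stable and $m(n)$ takes all sufficiently large integer values, then the points at which $Z_n(t)$ converges in law form a set of Hausdorff dimension less than 1.*

The first assertion is the calculation of Antoniadis et al. (1994), carried out without compact support. With the wavelet (5), their unmodified estimator is asymptotically normal at every interior point, and the limiting variance involves no wavelet constant. With a wavelet covered by Corollary 3.3 and levels as in part (b), $Z_n(t)$ has a limit law at almost no point.

## 5. DISCUSSION

If the phase in (5) is deleted, then (3) gives $g_1>0$. Thus two scaling functions with the same frequency amplitude can differ in stability.

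For the wavelet (5), stability also holds exactly for the discrete transform of doubly infinite sequences. Because $\hat\varphi=1$ on $[-2\pi/3,2\pi/3]$, the normalized filter iterated $j\ge1$ times has coefficients $2^{-j/2}\varphi(2^{-j}i)$. The $i$th diagonal entry of the corresponding smoother is therefore $2^{-j}w^2(2^{-j}i)=2^{-j}$. All observations have the same leverage at every depth.

Our results determine the critical exponent $\beta=1$, but they do not settle everything at that exponent. We have not decided whether a stable scaling function can have tails $O(\lambda^{-|x|})$ with $1<\lambda\le16$ when its symbol violates condition 2 of Theorem 3.2. Subexponential tails that violate (4) are also undecided. Theorem 3.2 does not cover scaling functions that reproduce only constants, and the discontinuous Haar function shows that some restriction is needed. We do not claim that the rate in Theorem 3.4 is optimal.

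## 6. PROOFS

### 6.1 Proof of Theorem 3.1

The function (5) is smooth and Hermitian. It equals 1 for $|\xi|\le2\pi/3$ and vanishes for $|\xi|\ge4\pi/3$. Hence $\varphi$ is a real Schwartz function, and Poisson summation shows that it reproduces all polynomials. Also $\hat\varphi(2\xi)=h(\xi)\hat\varphi(\xi)$, where $h$ is the $2\pi$-periodization of $\hat\varphi(2\,\cdot)$, so (2) holds. For $|u|\le\pi$ we have $\Theta(\pi+u)+\Theta(\pi-u)=1$. This gives $\sum_l|\hat\varphi(\xi+2\pi l)|^2=1$, which is orthonormality.

The support of $\hat\varphi$ implies that $g_l=0$ for $|l|\ge2$. The density $p$ is even and supported in $[-\pi/3,\pi/3]$. On that interval,
$$F(\pi+u)=\int_u^\infty p=1-F(\pi-u).$$
By (3), $g_1$ is therefore a constant multiple of
$$\int p(u)e^{2ij_0\sin^2(\pi F(\pi+u))}\,du=\int_0^1e^{ij_0(1-\cos2\pi s)}\,ds=e^{ij_0}J_0(j_0)=0.$$
As $g_{-1}=\overline{g_1}$, it follows that $w^2\equiv1$.

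It remains to choose $b$. Ingham (1934) proved that if $W_1(x)/x$ decreases to zero and $W_1$ satisfies (4), then any given interval about the origin supports a nonzero function with Fourier transform $O(e^{-W_1(|x|)})$. His construction, an infinite convolution of centered uniform laws, gives an even probability density. Let $b$ be this density for $W_1(x)=W(x)+\sqrt x$.

Let $\mathcal B$ consist of the Fourier transforms of complex measures $\mu$ with $\int e^{W(|x|)}\,d|\mu|<\infty$. Because $W$ is subadditive, $\mathcal B$ is a Banach algebra with unit, and so it is closed under composition with entire functions. It is also closed under translation, reflection, and convolution with $1_{[-\pi,\pi]}$. Thus it contains $\Theta$, $a$, $p$, and $F$.

Wherever $\sin^2(\pi F)\ne0$, we have $\operatorname{sgn}(\xi)=\Theta(\xi-\pi)-\Theta(\xi+\pi)$. The exponential factor in (5) therefore belongs to $\mathcal B$. Since $\sin(\pi z/2)/z$ is entire, $\hat\varphi=\Theta\hat\mu$ for some $\hat\mu\in\mathcal B$. The inverse transform of $\Theta$ is $O(e^{-W(|x|)})$, and by subadditivity so is its convolution with $\mu$. ∎

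### 6.2 Proofs of Theorem 3.2 and Corollary 3.3

For $e\in\{0,1\}$, define $(T_eu)_j=\sum_kc_{2j+e-k}u_k$. By (2),
$$\Phi((y+e)/2)=T_e\Phi(y).$$
These are the refinement operators of Daubechies and Lagarias (1992). Following Cohen and Daubechies (1996), we let them act on spaces of analytic functions. Let $H_\rho$ be the space of sequences with
$$\|u\|_\rho^2=\sum_k|u_k|^2e^{2\rho|k|}<\infty.$$
Complexifying does not change singular values. Through Laurent series, the complexified space is the Hardy space of the annulus $|\log|z||<\rho$. Write $\Delta_q(T)$ for the product of the $q$ largest singular values of $T$. This quantity is submultiplicative in $T$.

Choose $B$ with $d\log4<B<\log R$ so that no pole of $c$ lies on a circle $|\log|z||=2^{-i}B$, $i\ge0$. Take $s$ so large that $\rho_0=2^{-s}B$ is less than the decay rate of $\varphi$ and no pole has $|\log|z||\le\rho_0$. Then $\Phi$ maps $[0,1]$ continuously into $H_{\rho_0}$.

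The operator $T_e$ is multiplication by $c(z)$ followed by the decimation $u\mapsto(u_{2j+e})_j$. Decimation maps $H_\rho$ boundedly into $H_{2\rho}$. Hence $T_e$ is compact on $H_{\rho_0}$. The inclusion of $H_{\rho_0}$ in $\ell^2$ is Hilbert–Schmidt, so $G$ is Hilbert–Schmidt on $H_{\rho_0}$.

Suppose that $\|G\Phi\|^2\in C^\infty(\mathbb R)$. This function is periodic, so on $[0,1]$ it cannot be a nonconstant polynomial. Theorem A.1 gives, for all $p$ and $q$,
$$\max_{e_1,\dots,e_p}\Delta_q(T_{e_1}\cdots T_{e_p})\ge2^{-pq(q-1)/2}.\tag{6}$$

We now obtain a conflicting upper bound. Let $\rho=2^{-i}B$ with $0\le i\le s$. The elements of $H_\rho$ that vanish at each pole in the annulus, to the order of that pole, form a closed subspace of finite codimension. Multiplication by $c$ maps this subspace boundedly into $H_\rho$. On it, therefore, $T_e$ agrees with a bounded operator $H_\rho\to H_{2\rho}$.

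Take $p=s+k$ and $T=T_{e_1}\cdots T_{e_p}$. On a subspace of finite codimension, $T$ agrees with an operator $K$ composed of three parts:

- bounded maps $H_{\rho_0}\to H_{2\rho_0}\to\dots\to H_B$;
- $k$ successive maps of the form $H_B\to H_{2B}\hookrightarrow H_B$;
- the inclusion $H_B\hookrightarrow H_{\rho_0}$.

The inclusion $H_{2B}\hookrightarrow H_B$ has singular values $e^{-B|j|}$, $j\in\mathbb Z$, each repeated $d$ times. For fixed $k$ it follows that
$$\log\Delta_q(K)\le-\frac{kBq^2}{4d}+O(q).$$
The difference $T-K$ has some finite rank $\nu$, so $\Delta_q(T)\le\|T\|^\nu\Delta_{q-\nu}(K)$. Thus the same bound holds for $T$.

Letting $q\to\infty$ in (6), we get $kB/(4d)\le(s+k)(\log2)/2$. Letting $k\to\infty$ gives $B\le d\log4$, a contradiction. This proves the theorem.

For the corollary, orthonormality gives $c_k=2\int\varphi(x)\varphi(2x-k)\,dx$. Since
$$|x|+|2x-k|\ge|k|/2+|x-k/2|,$$
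the bound $\varphi(x)=O(\lambda^{-|x|})$ implies $c_k=O(\lambda^{-|k|/2})$. In case (a), the symbol is thus analytic in the annulus with $R=\sqrt\lambda>4$. In case (b), it is meromorphic everywhere. The last assertion follows from (a) and Theorem 3.1. ∎

### 6.3 Proof of Theorem 3.4

We perturb a Daubechies filter so that $g_1=0$, while keeping the $g_l$ with $|l|\ge2$ exponentially small. The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line.

*The filter.* Let $\beta_N(s)$ be the probability that a binomial$(2N-1,s)$ variable is at least $N$. Then $\beta_N(s)+\beta_N(1-s)=1$. Chernoff's bound gives $\beta_N(s)\le\{4s(1-s)\}^N$ for $s\le1/2$.

The Daubechies filter is a trigonometric polynomial $h$ of degree $2N-1$ with real coefficients, $h(0)=1$, and $|h(\omega)|^2=\beta_N(\cos^2(\omega/2))$. In particular,
$$|h(\omega)|\le|\sin\omega|^N\qquad(\pi/2\le\omega\le3\pi/2).\tag{7}$$
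Put $h^\sharp(\omega)=e^{-i\omega}\overline{h(\omega+\pi)}$ and $\hat\varphi_N(\xi)=\prod_{j\ge1}h(2^{-j}\xi)$. Let $\omega_0=(\pi+1)/2$, which is less than $2\pi/3$, and define
$$K(\omega)=h^\sharp(\omega)h(\pi-\omega)\hat\varphi_N(\omega)\hat\varphi_N(\pi-\omega).$$
We have $|K|\le1$, and Bernstein's inequality gives $|K'|\le CN$. By (7) and the identity $|h(\omega)|^2+|h(\omega+\pi)|^2=1$, we have $|K|\to1$ on $(\pi/2,\omega_0]$.

Fix a Lipschitz function $0\le\chi\le1$ supported in $[\pi/2,\pi/2+1/4]$, with $\epsilon=\int\chi>0$. Let $\zeta\in\mathbb C$ satisfy $|\zeta|\le\rho=N^{-1/4}$. Extend $\zeta\chi\overline K$ from $[\pi/2,\pi]$ to a Hermitian $\pi$-periodic function. Its Lipschitz constant is at most $CN|\zeta|$. Convolution with a Jackson kernel of degree $O(N)$ therefore approximates it within $\epsilon|\zeta|$, without increasing its supremum.

Multiply this approximation by $\beta_N(\sin^8\omega)$, and call the product $B$. It is a $\pi$-periodic trigonometric polynomial of degree $O(N)$ with real coefficients, and $|B|\le\rho$. The last multiplier tends to 1 on the support of $\chi$. Hence, uniformly in $\zeta$,
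$$\Big|\int_{\pi/2}^{\omega_0}BK-\epsilon\zeta\Big|\le\epsilon\rho/2+o(\rho).\tag{8}$$

By the Fejér–Riesz theorem, $1-|B|^2=|A|^2$, where $A$ is a polynomial in $e^{2i\omega}$ with real coefficients and no zeros in the closed unit disk. Since $B(0)=0$, we may take $A=1$ at $\omega=0$. Define
$$H=Ah+Bh^\sharp,\qquad\hat\varphi(\xi)=\prod_{j\ge1}H(2^{-j}\xi).$$
Then $H(0)=1$ and $|H(\omega)|^2+|H(\omega+\pi)|^2=1$. For large $N$, $H$ has no zero on $[-\pi/2,\pi/2]$, because $|h|\ge2^{-1/2}$ there. These three properties imply that the translates of $\varphi$ are orthonormal (Mallat 1989). The degree of $H$ is $O(N)$, and $H$ has a zero of order at least $N$ at $\pi$. This gives the stated support and polynomial reproduction.

*The coefficients with $|l|\ge2$.* On $\mathcal S=[\omega_0,2\pi-\omega_0]$ we have $\sin^8\omega<0.36$. The functions $|\sin\omega|$ and $4\sin^8\omega(1-\sin^8\omega)$ are less than 1 on $\mathcal S$ and are $O(|\omega-\pi|)$. So for large $N$,
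$$|H|\le|h|+|B|\le|\cos(\omega/2)|^{cN}\quad\text{on }\mathcal S.\tag{9}$$
Put $\tau=1/\cos(\omega_0/2)<2$. Then $|H(\omega)|\le|\tau\cos(\omega/2)|^{cN}$ for all $\omega$. For $2^j\le|\xi|<2^{j+1}$, the product formula for cosines gives
$$|\hat\varphi(\xi)|\le\{3(\tau/2)^j\}^{cN}.$$
Moreover $[\omega_0,2\omega_0]\subset\mathcal S$. When $|\xi|\ge2\omega_0$, some factor of $\hat\varphi(\xi)$ therefore has modulus at most $e^{-cN}$. Using the first bound for large $|\xi|$ and the second on the remaining bounded range, we obtain
$$|\hat\varphi(\xi)|\le|\xi|^{-cN}\qquad(|\xi|\ge2\omega_0).\tag{10}$$
This proves the smoothness assertion. In (3), one of the two arguments has modulus at least $\pi|l|$. Hence $\sum_{|l|\ge2}|g_l|\le e^{-cN}$.

*The coefficient $g_1$.* The function $\log|A|$ is $O(\rho^2)$, and its derivative is $O(N\rho^2)$. Its conjugate function is $O(\rho^2\log N)$, as is seen by splitting the singular integral at distance $1/N$. Since $A$ has no zeros in the disk, this conjugate function is $\arg A$. With Bernstein's inequality we get
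$$|A(\omega)-1|\le C\rho^2\log N\,\min(1,N|\omega|).$$
For $|\omega|\le\omega_0$, it follows that
$$|\hat\varphi(\omega)-\hat\varphi_N(\omega)|\le\sum_{j\ge1}(|A-1|+|B|)(2^{-j}\omega)=o(\rho).$$
The terms in $B$ are controlled by (9) and $\pi$-periodicity, because $\omega_0/2<\pi-\omega_0$.

By (3), symmetry about $\xi=\pi$, and (10),
$$\frac\pi2g_1=\int_{\pi/2}^{\omega_0}H(\omega)H(\pi-\omega)\hat\varphi_N(\omega)\hat\varphi_N(\pi-\omega)\,d\omega+o(\rho).$$
By (7), the integral of $|h|$ over this range is $O(N^{-1/2})=o(\rho)$. We may therefore replace $H(\omega)$ by $B(\omega)h^\sharp(\omega)$. Replacing $H(\pi-\omega)$ by $h(\pi-\omega)$ then costs $O(\rho^2)$.

Now (8) shows that, for large $N$,
$$|\pi g_1/2-\epsilon\zeta|<\epsilon\rho\qquad\text{on }|\zeta|=\rho.$$
The coefficient $g_1$ is continuous in $\zeta$ and has winding number 1 on this circle. It therefore vanishes at some $\zeta$ in the disk, and this choice completes the proof. ∎

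### 6.4 Proof of Theorem 4.1

For $0\le u\le1$, the kernel $E_0(u,v)$ is jointly continuous and bounded by $C(1+|v|)^{-2}$. Put $u=2^mt-\lfloor2^mt\rfloor$. By the mean value theorem, the weight of $Y_i$ is $2^m|A_i|E_0(u,v_i)$ for some $v_i$ in the closure of $2^mA_i-\lfloor2^mt\rfloor$. Thus
$$\operatorname{var}Z_n(t)=\sigma^2\sum_i(n|A_i|)(2^m|A_i|)E_0^2(u,v_i)=\sigma^2\kappa(t)w^2(u)+o(1),$$
because the sum is a Riemann sum of mesh $O(2^m/n)$.

Since $\sum_k\varph(x-k)=1$, the continuous periodic function $w$ is bounded away from zero. Each squared weight in $Z_n(t)$ is $O(2^m/n)$, so Lindeberg's theorem gives the first assertion and part (a).

In part (b), convergence in law forces $w^2(2^mt)$ to converge. Choose two dyadic intervals, of a common length $2^{-k}$, on which the ranges of $w^2$ are a positive distance apart. The sequence $2^mt$ modulo 1 must eventually avoid one of them. Hence the binary expansion of $t$ eventually omits one of two fixed words of length $k$. Such points form a countable union of sets of dimension at most $k^{-1}\log_2(2^k-1)<1$. ∎

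## APPENDIX: SELF-AFFINE CURVES ON SPHERES IN HILBERT SPACE

Recall that $\Delta_q(T)$ is the product of the $q$ largest singular values of $T$.

**Theorem A.1.** *Let $T_0,T_1$ be compact operators on a real separable Hilbert space $\mathbb H$. Let $\Phi:[0,1]\to\mathbb H$ be continuous, with $\Phi((y+e)/2)=T_e\Phi(y)$ for $e=0,1$. Suppose that the functions $1$ and $y$ are both of the form $\langle\xi,\Phi(y)\rangle$ with $\xi\in\mathbb H$. Let $G:\mathbb H\to\ell^2$ be injective and Hilbert–Schmidt, and suppose that $v=\|G\Phi\|^2$ belongs to $C^\infty[0,1]$. Then either $v$ is a nonconstant polynomial, or*
$$\max_{e_1,\dots,e_p}\Delta_q(T_{e_1}\cdots T_{e_p})\ge2^{-pq(q-1)/2}\qquad\text{for all }p,q\ge1.\tag{A.1}$$

The idea is to grade functions by their order of vanishing at a random point. Comparing the gradings at two points yields an operator that behaves like differentiation, although $\Phi$ need not be differentiable. If some integer order is missing, this operator expresses $v$ as a sum of squares of polynomials of bounded degree, not all constant.

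*Proof.* **Step 1. Orders of vanishing.** Replace $\mathbb H$ by the closed span of $\Phi([0,1])$. This subspace is invariant, and restriction cannot increase singular values. Identifying $\xi$ with $\langle\xi,\Phi(\cdot)\rangle$ turns it into a Hilbert space $\mathcal F$ of continuous functions, with $\|f\|_\infty\le C\|f\|$. The adjoint of $T_e$ is
$$S_ef(y)=f((y+e)/2).$$
The coordinates $f_j$ of $G\Phi$ belong to $\mathcal F$ and satisfy
$$v=\sum_jf_j^2,\qquad\sum_j\|f_j\|^2<\infty.$$
Their span is dense because $G$ is injective.

Let $\mathbf e=(e_i)_{i\in\mathbb Z}$ be independent fair binary digits, and let $\theta$ be the left shift. Put
$$x=x(\mathbf e)=\sum_{i\ge1}e_i2^{-i},\qquad x_n=x(\theta^n\mathbf e),\qquad S^n=S^n_{\mathbf e}=S_{e_n}\cdots S_{e_1}.$$
Then
$$S^nf(y)=f(x+2^{-n}(y-x_n)).\tag{A.2}$$

We use the semi-invertible multiplicative ergodic theorem of González-Tokman and Quas (2014). It applies to quasi-compact cocycles with integrable $\log^+$ norm on a separable Banach space, over an invertible ergodic system. The operators need not be injective. Our cocycle is quasi-compact because the $S_e$ are compact and $S_e1=1$.

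The theorem provides a nonrandom set $\Lambda\subset\mathbb R$ with finitely many points below any bound. For almost every $\mathbf e$, it also provides measurable subspaces with the following properties.

- For $\alpha\in\Lambda$, the space $Y_\alpha(\mathbf e)$ is nonzero and finite dimensional. The operator $S_{e_1}$ maps it bijectively onto $Y_\alpha(\theta\mathbf e)$. Its nonzero elements satisfy $\|S^nf\|=2^{-n\alpha+o(n)}$.
- For each integer $\gamma\ge0$, the space $U_\gamma=\bigoplus_{\alpha\le\gamma}Y_\alpha$ has a closed complement that $S_{e_1}$ maps into the corresponding complement at $\theta\mathbf e$. For some nonrandom $\gamma'>\gamma$, its elements satisfy $\|S^nf\|=O(2^{-n\gamma'})$.

Put $Y_\alpha=\{0\}$ for $\alpha\notin\Lambda$. Let $\Pi$ be the projection onto $U_\gamma$ along the complement. By uniform boundedness, after decreasing $\gamma'$ we may assume that $\gamma<\gamma'<\gamma+1$ and
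$$\|S^n(I-\Pi)\|=o(2^{-n\gamma'}).\tag{A.3}$$

We also use Oseledets's theorem for matrices (Arnold 1998, chap. 3). It identifies the growth rates of singular values with those of vectors, counted with multiplicity. When the inverse matrices also have integrable $\log^+$ norm, it splits the space into subspaces, each having a single growth rate as $n\to\pm\infty$.

On $Y_\alpha$, the logarithm of the absolute determinant is bounded above, and its ergodic averages have a finite limit. It is therefore integrable, and so is the $\log^+$ norm of the inverse. Consequently $S^n$ multiplies all lengths in $Y_\alpha$, uniformly, by
$$2^{-n\alpha+o(|n|)}\qquad(n\to\pm\infty).\tag{A.4}$$

**Step 2. The space $U_\gamma$ depends only on the digits $e_i$ with $i\le0$.** We claim that, almost surely, $f\in U_\gamma$ if and only if there are $h_n\in\mathcal F$ with
$$S_{e_0}\cdots S_{e_{1-n}}h_n=f,\qquad\|h_n\|\le2^{n\gamma+o(n)}.\tag{A.5}$$
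Necessity follows from (A.4). For sufficiency, write
$$(I-\Pi_{\mathbf e})f=S^n_{\theta^{-n}\mathbf e}(I-\Pi_{\theta^{-n}\mathbf e})h_n.$$
By (A.3) and stationarity, the norm of the operator on the right is $o(2^{-n\gamma'})$ in probability. The same holds almost surely along a fixed subsequence. Hence $(I-\Pi)f=0$.

The function $1$ satisfies (A.5) with $\gamma=0$. The function $y-x$ satisfies it with $\gamma=1$ and $h_n=2^n(y-x_{-n})$. Their forward rates are given by (A.2), so
$$1\in Y_0,\qquad y-x\in Y_1.\tag{A.6}$$

**Step 3. Quadratic relations are graded.** Fix $\gamma\ge1$ and write $U=U_\gamma$. Let $\mathcal P$ be the space of polynomials of degree at most $\gamma$. On
$$\mathcal A=(U\otimes U)\oplus\mathcal P$$
define a linear map $M$ into $C[0,1]$ by $M(f\otimes g,P)=fg-P$. Let $\mathcal I=\ker M$.

Give $Y_\alpha\otimes Y_\beta$ weight $\alpha+\beta$, and give $(y-x)^k\in\mathcal P$ weight $k$. Norm $\mathcal A$ so that these pieces are orthogonal, with the Hilbert tensor norms and with unit norm for the monomials. The operators $S^n$ act on $\mathcal A$ factor by factor and commute with $M$. By (A.2) and (A.4), they multiply lengths in weight $\delta$ by $2^{-n\delta+o(|n|)}$.

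The operator $S^1$ maps $\mathcal I(\mathbf e)$ injectively into $\mathcal I(\theta\mathbf e)$. By stationarity the dimensions are almost surely equal, so the map is onto. Apply the two-sided theorem to $\mathcal I$. It shows that $\mathcal I$ is spanned by vectors with the same rate in both time directions. The forward rate of a vector is determined by its least weight, and the backward rate by its greatest. These vectors are therefore homogeneous. Thus $\mathcal I$ is *graded*: it contains the homogeneous components of each of its elements.

Next we prove that, for $a\in\mathcal A$,
$$\|S^nMa\|_\infty=O(2^{-n\tau})\ \Longrightarrow\ \text{every component of $a$ of weight less than $\tau$ lies in }\mathcal I.\tag{A.7}$$
Finite dimensionality gives a measurable $\eta(\mathbf e)>0$ such that $\|Ma\|_\infty\ge\eta\operatorname{dist}(a,\mathcal I)$. By recurrence, $\eta(\theta^n\mathbf e)$ is bounded away from zero along an infinite sequence of $n$. If a component of weight $\delta$ is not in $\mathcal I$, then gradedness and invariance give
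$$\operatorname{dist}(S^na,\mathcal I(\theta^n\mathbf e))\ge2^{-n\delta+o(n)}.$$
Hence $\delta\ge\tau$, which proves (A.7).

Apply (A.7) with $a=(f\otimes1,0)$ and $\tau=0$. It follows that $Y_\alpha=\{0\}$ for $\alpha<0$. Also, $f(x)=S^nf(x_n)$, so
$$f(x)=0\qquad\text{for }f\in Y_\alpha,\ \alpha>0.\tag{A.8}$$

**Step 4. A substitute for differentiation.** By Fubini's theorem, for almost every $\mathbf e$ we can choose a second sequence $\mathbf e'$ with the same digits for $i\le0$, with $x'=x(\mathbf e')\ne x$, and for which Steps 1–3 also hold. By Step 2, the two sequences have the same $U$. They therefore have the same $\mathcal A$ and $\mathcal I$.

Let $L$ act on $U$ as multiplication by $\alpha$ on $Y_\alpha(\mathbf e')$. Extend it to $U\otimes U$ by the product rule, and to $\mathcal P$ as $(y-x')\,d/dy$. Because $\mathcal I$ is graded for $\mathbf e'$, we have $L\mathcal I\subset\mathcal I$.

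Now decompose $L$ according to the grading for $\mathbf e$. Let $D$ be the component that lowers weight by exactly 1, divided by $x-x'$. Since $\mathcal I$ is also graded for $\mathbf e$, we have $D\mathcal I\subset\mathcal I$. The operator $D$ is nilpotent, obeys the product rule on $U\otimes U$, and equals $d/dy$ on $\mathcal P$. By (A.6) for both sequences,
$$L(y-x)=y-x'=(y-x)+(x-x')$$
in $U$. Hence $D(y-x)=1$.

For $f\in U$, define the polynomial
$$P_f(t)=(e^{tD}f)(x).$$
Then $P_{y-x}(t)=t$. Let $f\in Y_\alpha$. By (A.8), $P_f$ is a multiple of $t^\alpha$ if $\alpha$ is an integer, and it is zero otherwise. The linear map $a\mapsto(Me^{tD}a)(x)$ vanishes on $\mathcal I$ and is given by
$$(f\otimes g,P)\longmapsto P_f(t)P_g(t)-P(x+t).\tag{A.9}$$
The coefficient of $t^k$ in the image depends only on the component of weight $k$.

**Step 5. A missing integer makes $v$ a nonconstant polynomial.** Suppose that some positive integer $K$ is not in $\Lambda$, and take $\gamma=2K$. If $f\in Y_k$ with $K\le k\le\gamma$, then $D^{k-K}f\in Y_K=\{0\}$. Thus every $P_f$ has degree less than $K$.

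Let $v_x$ be the Taylor polynomial of $v$ at $x$ of order $\gamma$, and put
$$a=\Big(\sum_j\Pi f_j\otimes\Pi f_j,\ v_x\Big)\in\mathcal A.$$
By (A.3) and Taylor's theorem,
$$\|S^nMa\|_\infty\le\sum_j\|S^n(I-\Pi)f_j\|_\infty\|(I+\Pi)f_j\|_\infty+\|S^n(v-v_x)\|_\infty=O(2^{-n\gamma'}).$$
By (A.7), all components of $a$ of weight at most $\gamma$ lie in $\mathcal I$. The image of $a$ under (A.9) thus has no terms of degree at most $\gamma$. Its degree is at most $\gamma$, so it vanishes:
$$v_x(x+t)=\sum_jP_{\Pi f_j}(t)^2.\tag{A.10}$$

The $\Pi f_j$ span $U$, and $P_{y-x}(t)=t$. At least one polynomial on the right is therefore nonconstant. Leading coefficients cannot cancel in a sum of real squares, so (A.10) has degree between $2$ and $2K-2$. It follows that $v$ is not constant and that $v^{(2K)}(x)=0$ for almost every $x$. Thus $v$ is a nonconstant polynomial.

**Step 6. Singular values.** If $v$ is not a nonconstant polynomial, then $\Lambda$ contains every nonnegative integer. Its $q$ smallest elements, counted with multiplicity, have sum at most $q(q-1)/2$. Oseledets's theorem on $U_{q-1}$ gives
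$$\Delta_q(S^n)\ge2^{-nq(q-1)/2+o(n)}.$$
Take $n=kp$. By submultiplicativity, the left side is at most the $k$th power of the maximum in (A.1). Taking $k$th roots and letting $k\to\infty$ proves (A.1). ∎

## REFERENCES

Antoniadis, A., Grégoire, G., and McKeague, I. W. (1994), "Wavelet Methods for Curve Estimation," *Journal of the American Statistical Association,* 89, 1340–1353.

Arnold, L. (1998), *Random Dynamical Systems,* Berlin: Springer-Verlag.

Bull, A. D. (2013), "A Smirnov–Bickel–Rosenblatt Theorem for Compactly-Supported Wavelets," *Constructive Approximation,* 37, 295–309.

Cohen, A., and Daubechies, I. (1996), "A New Technique to Estimate the Regularity of Refinable Functions," *Revista Matemática Iberoamericana,* 12, 527–591.

Coifman, R. R., and Donoho, D. L. (1995), "Translation-Invariant De-Noising," in *Wavelets and Statistics,* New York: Springer-Verlag, pp. 125–150.

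Daubechies, I. (1992), *Ten Lectures on Wavelets,* Philadelphia: SIAM.

Daubechies, I., and Lagarias, J. C. (1992), "Two-Scale Difference Equations II," *SIAM Journal on Mathematical Analysis,* 23, 1031–1079.

Dziubański, J., and Hernández, E. (1998), "Band-Limited Wavelets With Subexponential Decay," *Canadian Mathematical Bulletin,* 41, 398–403.

Feng, D.-J., and Käenmäki, A. (2018), "Self-Affine Sets in Analytic Curves and Algebraic Surfaces," *Annales Academiae Scientiarum Fennicae Mathematica,* 43, 109–119.

Giné, E., Güntürk, C. S., and Madych, W. R. (2011), "On the Periodized Square of $L^2$ Cardinal Splines," *Experimental Mathematics,* 20, 177–188.

Giné, E., and Nickl, R. (2010), "Confidence Bands in Density Estimation," *The Annals of Statistics,* 38, 1122–1170.

González-Tokman, C., and Quas, A. (2014), "A Semi-Invertible Operator Oseledets Theorem," *Ergodic Theory and Dynamical Systems,* 34, 1230–1272.

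Hall, P., and Patil, P. (1995), "On Wavelet Methods for Estimating Smooth Functions," *Bernoulli,* 1, 41–58.

Harriman, J. E. (1981), "Orthonormal Orbitals for the Representation of an Arbitrary Density," *Physical Review A,* 24, 680–682.

Herley, C., and Vetterli, M. (1993), "Wavelets and Recursive Filter Banks," *IEEE Transactions on Signal Processing,* 41, 2536–2556.

Ingham, A. E. (1934), "A Note on Fourier Transforms," *Journal of the London Mathematical Society,* 9, 29–32.

Madych, W. R. (1992), "Some Elementary Properties of Multiresolution Analyses of $L^2(\mathbb R^n)$," in *Wavelets: A Tutorial in Theory and Applications,* Boston: Academic Press, pp. 259–294.

Mallat, S. (1989), "Multiresolution Approximations and Wavelet Orthonormal Bases of $L^2(\mathbb R)$," *Transactions of the American Mathematical Society,* 315, 69–87.

Meyer, Y. (1990), *Ondelettes et Opérateurs I: Ondelettes,* Paris: Hermann.
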